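\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\def\me{\mathrm e}
\def\dif{\mathrm d}
\def\var{\mathrm{var}}
\def\N{\mathrm{N}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\tE{\tilde E}
\def\psiD{\psi_{\scriptscriptstyle D}}
\def\psiY{\psi_{\scriptscriptstyle Y}}
\def\PsiD{\Psi_{\scriptscriptstyle D}}
\def\PsiY{\Psi_{\scriptscriptstyle Y}}

\newenvironment{prf}{\noindent\textbf{Proof.}}{\hfill$\Box$\vspace{.1in}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large A Short Proof of High-dimensional Model-assisted Inference\\ for Local Average Treatment Effects}

\vspace{.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider inference about complier means with a binary instrument and many covariates. Sun \& Tan (2020) fit three nuisance models in sequence by Lasso penalized calibrated estimation. They show that augmented inverse probability weighting then gives valid Wald intervals when the instrument propensity score model is correct, whether or not the treatment and outcome models are. We give a short, self-contained proof of this result. On the unit $L_1$ ball, the sampling error of each relevant quadratic form is at most a constant times the Lasso penalty. As a consequence, one inequality yields the rates of all three fits, and one Taylor bound yields both the asymptotic expansion and the consistency of the variance estimator. The only concentration result needed is Bernstein's inequality.

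\section{Introduction}

When treatment and outcome share unmeasured causes, an instrumental variable can still identify the mean effect among compliers, known as the local average treatment effect (LATE) (Angrist et al.~1996). If the instrument is valid only after adjustment for many covariates, then several high-dimensional regressions must be fitted, and some of the models are likely to be wrong. Sun \& Tan (2020), hereafter ST, proposed fitting models for the instrument, the treatment and the outcome in that order, with each loss depending on the earlier fits. Their main result, Proposition~1, states that the resulting augmented inverse probability weighted (AIPW) estimator is asymptotically normal with an estimable variance, as long as the first of the three models is correct.

The existing proof is long. The results for the first two fits are imported from Tan (2020b), which builds on Tan (2020a). The third fit and its AIPW estimator take fifteen further lemmas, eight of which refer to Tan (2020b) for their proofs. The argument bounds a Bregman divergence from below on the whole parameter space, establishes an empirical compatibility condition, and inverts a nonlinear inequality in two separate cases. It then uses uniform bounds on two nonlinear empirical processes, and a further calculation for the variance.

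In this article, we prove the proposition without these steps and without importing any result on Lasso estimators. We measure a coefficient error $u$ by the single quantity
\[
\Delta(u)=u^\T\Sigma u+\lambda\|u\|_1,
\]
where $\Sigma$ is a population Gram matrix and $\lambda$ is the order of the penalty. By convexity, only $\|u\|_1\le1$ needs to be considered. There, a sample quadratic form differs from its mean by a multiple of $\lambda\|u\|_1^2\le\lambda\|u\|_1$, which is already part of $\Delta(u)$. Hence $\Delta$ controls the curvature of each loss, the effect of earlier fits on later ones, and the Taylor remainder of the AIPW estimator. This includes the remainder at units in the other instrument group, for which the regression losses supply no curvature.

\vspace{.1in}
{\bf Related work.}
The estimator and the result are due to ST, building on Tan (2006, 2020a, 2020b). The choice of losses that center the derivatives of an AIPW estimator goes back to Kim \& Haziza (2014) and Vermeulen \& Vansteelandt (2015). Sequential Lasso fits for other estimators are analyzed by Ghosh \& Tan (2020) and Xu \& Tan (2022), and with sample splitting by Smucler et al.~(2019) and Zhang et al.~(2021).

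The individual devices used below are known. Localization by convexity appears in van de Geer (2008) and Negahban et al.~(2012). Entrywise comparison of Gram matrices is standard (B\"uhlmann \& van de Geer 2011, Chapter~6) and is also used by ST. Curvature conditions with an $L_1$ tolerance are used by Negahban et al.~(2012) and Loh \& Wainwright (2015). Bounding the effect of an earlier fit by the Cauchy--Schwarz inequality is taken from Tan (2020b), and our Taylor expansion is the one presented heuristically in ST (Section~3.2). Bounding the score by two norms, so that the penalty need not depend on the tail probability, is in the spirit of Bellec et al.~(2018). Our contribution is to arrange these devices around $\Delta$ so that the rest of the earlier argument becomes unnecessary.

\section{Background}

Let $O_1,\ldots,O_n$ be independent copies of $O=(Y,D,Z,X)$, consisting of an outcome, a binary treatment, a binary instrument and covariates. Sample averages are denoted by $\tE$.

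\subsection{Structural assumptions and LATE}

Write $D(z)$ and $Y(d)$ for the potential treatments and outcomes, with the exclusion restriction built into the notation. As in ST, assume throughout that $D=D(Z)$ and $Y=Y(D)$; that $(Y(d),D(z))$ is independent of $Z$ given $X$; that $D(1)\ge D(0)$; that $\pi^*(X)=P(Z=1|X)$ lies in $(0,1)$; and that $\delta=P\{D(1)>D(0)\}>0$. If the distribution changes with $n$, the last condition means that $\delta$ stays away from 0. The LATE is $\theta_1-\theta_0$, where $\theta_d=E\{Y(d)\,|\,D(1)>D(0)\}$. Because $D(1)-D(0)$ is the indicator of a complier,
\begin{align}
E\{D(1)\}-E\{D(0)\}=\delta,\qquad E\{D(1)Y(1)\}-E\{D(0)Y(1)\}=\theta_1\delta. \label{eq:ident}
\end{align}

\subsection{Modeling assumptions and calibrated estimators}

We index the three fits by $k=0,1,2$. The regressor vector $x_k$ is a function of $X$ with coordinates $0,\ldots,d_k$, and $x_{k0}=1$. As in ST, $x_0$ is a subvector of both $x_1$ and $x_2$. The working models for $\pi^*(X)$, $E(D|Z=1,X)$ and $E(DY|Z=1,X)$ are
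\[
\pi=(1+\me^{-\beta_0^\T x_0})^{-1},\qquad M_1=\psiD(\beta_1^\T x_1),\qquad M_2=M_1\,\psiY(\beta_2^\T x_2).
\]
The first is the instrument propensity score (IPS) model. The inverse links $\psiD$ and $\psiY$ are fixed, differentiable and increasing, with antiderivatives $\PsiD$ and $\PsiY$, and $0<\psiD<1$. In the notation of ST, the $x_k$ are $(f,g,h)$, the $d_k$ are $(p,q_1,q_2)$, and the $\beta_k$ are $(\gamma,\alpha_1,\alpha_{11})$. The losses are
\begin{align*}
L_0&=\tE\big\{Z\me^{-\beta_0^\T x_0}+(1-Z)\beta_0^\T x_0\big\},\\
L_1&=\tE\big[Z\me^{-\beta_0^\T x_0}\{\PsiD(\beta_1^\T x_1)-D\,\beta_1^\T x_1\}\big],\\
L_2&=\tE\big[Z\me^{-\beta_0^\T x_0}\{M_1\PsiY(\beta_2^\T x_2)-DY\beta_2^\T x_2\}\big].
\end{align*}
For $k=0,1,2$ in turn, $\hat\beta_k$ minimizes the convex function $L_k+A_k\lambda_k\sum_{j\ge1}|\beta_{kj}|$ of $\beta_k$, with the earlier coefficients set to their estimates. The target $\bar\beta_k$ minimizes $E(L_k)$, with the earlier coefficients set to their targets. A hat or a bar on any other quantity indicates evaluation at the estimates or at the targets. Let $S_k=\{0\}\cup\{j:\bar\beta_{kj}\ne0\}$ and $s_k=|S_k|$.

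With $R_1=D$ and $R_2=DY$, the two AIPW functions for the group $\{Z=1\}$ are
\[
\varphi_l=M_l+Z(R_l-M_l)/\pi,\qquad l=1,2.
\]
Repeating the entire construction with $1-Z$ in place of $Z$, and with separate coefficients, gives functions $\varphi_l^\circ$ for the group $\{Z=0\}$. Put $\tau_l=\varphi_l-\varphi_l^\circ$. The point and variance estimators of ST are
\[
\hat\theta_1=\tE(\hat\tau_2)/\tE(\hat\tau_1),\qquad
\hat V=\tE\{(\hat\tau_2-\hat\theta_1\hat\tau_1)^2\}/\tE^2(\hat\tau_1).
\]

\section{Main result and theory}

\subsection{Model-assisted confidence intervals}

The following is Proposition~1 of ST. Its regularity conditions are listed in Section~\ref{sec:theory}. If $d_k=0$, read $\log(\me d_k)$ as 1.

\begin{pro} \label{pro:main}
Let $\lambda_k=\{\log(\me d_k)/n\}^{1/2}$, and let the $A_k$ be sufficiently large constants. Suppose that in each instrument group Assumption~\ref{ass:reg} holds and $\sum_k s_k\log(\me d_k)=o(n^{1/2})$. If the IPS model is correct, then
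\begin{align}
\hat\theta_1=\tE(\bar\tau_2)/\tE(\bar\tau_1)+o_p(n^{-1/2}). \label{eq:expansion}
\end{align}
Moreover, with $V=\var(\bar\tau_2-\theta_1\bar\tau_1)/E^2(\bar\tau_1)$,
\begin{itemize}
\item[(i)] $n^{1/2}(\hat\theta_1-\theta_1)\to_{\mathcal D}\N(0,V)$;
\item[(ii)] $\hat V-V\to0$ in probability;
\item[(iii)] the interval $\hat\theta_1\pm z_{c/2}(\hat V/n)^{1/2}$ covers $\theta_1$ with probability tending to $1-c$, where $z_{c/2}$ is the upper $c/2$ point of $\N(0,1)$.
\end{itemize}
\end{pro}

The variance $V$ is bounded but may depend on $n$. As usual, (i) is understood along any subsequence on which $V$ converges, and (iii) presupposes that $V$ stays away from 0. Our sparsity condition is implied by that of ST, where every $d_k$ is replaced by $\max(d_1,d_2)$. None of the dimensions is required to diverge.

Replacing $D$ by $1-D$ and $\psiD(v)$ by $1-\psiD(-v)$ gives the estimator of $\theta_0$ in ST. The same proof applies under the corresponding assumptions, and the expansion for the LATE follows by subtraction.

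\subsection{Theoretical analysis} \label{sec:theory}

By symmetry, it is enough to study the group $\{Z=1\}$. Define
\[
W=Z\me^{-\bar\beta_0^\T x_0},\qquad \Sigma_k=E(Wx_kx_k^\T),\qquad \xi=DY-\bar M_2 .
\]
We collect Assumptions 1--3 of ST, other than their sparsity conditions, under common constants.

\begin{ass} \label{ass:reg}
There are constants $C_0\ge1$, $\nu>0$ and $\mu>1$ with the following properties.
\begin{itemize}
\item[(i)] Almost surely, $\|x_k\|_\infty\le C_0$ for all $k$, $\bar\beta_0^\T x_0\ge-C_0$, and $|\bar\beta_k^\T x_k|\le C_0$ for $k=1,2$.
\item[(ii)] Both inverse links satisfy $\psi'(v)\le\psi'(\tilde v)\,\me^{C_0|v-\tilde v|}$ for all $v,\tilde v$.
\item[(iii)] Almost surely, $E\{\exp(\xi^2/C_0)\,|\,X,Z=1\}\le C_0$.
\item[(iv)] For all $k$, $\nu^2\|u_{S_k}\|_1^2\le s_k\,u^\T\Sigma_ku$ whenever $\|u_{S_k^c}\|_1\le\mu\|u_{S_k}\|_1$.
\end{itemize}
\end{ass}

ST phrase the sub-gaussian condition (iii) conditionally on $X$ alone. In the setting of Proposition~\ref{pro:main} their version implies ours, because (i) bounds $\pi^*$ away from 0. For a misspecified IPS model, conditioning also on $Z=1$ is the reading used to derive their inequality (S1).

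The argument for Proposition~\ref{pro:main} also gives finite-sample bounds. For $0<\epsilon<1$, write
\[
\lambda_k(\epsilon)=[\log\{(1+d_k)/\epsilon\}/n]^{1/2},\qquad b_k=\hat\beta_k-\bar\beta_k,\qquad r_k^2=\sum_{j\le k}s_j\lambda_j^2 .
\]
The positive constants $\varrho$ and $C$ below depend only on $(C_0,\nu,\mu)$, the links and the $A_k$.

\begin{thm} \label{thm:rates}
Suppose that Assumption~\ref{ass:reg} holds, $\lambda_k=\lambda_k(\epsilon)$, and the $A_k$ are sufficiently large. There are $\varrho$ and $C$ such that, if $r_k^2/\lambda_k\le\varrho$ for all $k$, then with probability at least $1-9\epsilon$ the three minimizers exist and every choice of them satisfies
\begin{align}
\tE\{W(b_k^\T x_k)^2\}+\lambda_k\|b_k\|_1\le Cr_k^2,\qquad k=0,1,2. \label{eq:rates}
\end{align}
\end{thm}

\begin{thm} \label{thm:aipw}
In the setting of Theorem~\ref{thm:rates} and on the same event, for $l=1,2$,
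\begin{align}
\tE\{(\hat\varphi_l-\bar\varphi_l)^2\}\le C\sum_{k\le l}(r_k^2/\lambda_k)^2. \label{eq:crude}
\end{align}
If the IPS model is correct, then also
\begin{align}
|\tE(\hat\varphi_l-\bar\varphi_l)|+\tE\{(\hat\varphi_l-\bar\varphi_l)^2\}\le Cr_l^2 . \label{eq:aipw}
\end{align}
\end{thm}

\begin{rem}[On the error bounds]
Up to the values of constants, (\ref{eq:rates})--(\ref{eq:aipw}) give the bounds in Theorems 1--3 of ST. The Bregman divergence in their Theorem~2 is at most $C\tE\{W(b_2^\T x_2)^2\}$, since $\|b_2\|_1$ is bounded. The mean square bound in (\ref{eq:aipw}) improves their order $(\sum_ks_k\lambda_k)^2$ to $\sum_ks_k\lambda_k^2$. The conclusions for $k,l\le1$ need no condition on the third fit: omit $k=2$ and set $\xi=0$ in the proofs.
\end{rem}

\begin{rem}[On the finite-sample sparsity condition] \label{rem:sparsity}
ST state their finite-sample bounds for small $\sum_ks_k\lambda_k$. This implies our condition for $k=0,1$, and also for $k=2$ when $\lambda_1=O(\lambda_2)$, for example when $d_1\le d_2$. Their proof uses that ordering implicitly, since their Lemma~13 bounds $s_1\lambda_1^2/\lambda_2$ by $s_1\lambda_1$. We make no finite-sample claim about the third fit when $s_1\lambda_1^2/\lambda_2$ is large, and Section~\ref{sec:example} shows that their Theorem~3 can fail there. Proposition~\ref{pro:main} is unaffected, and is proved for any ordering of $d_1$ and $d_2$.
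\end{rem}

\section{Conclusion}

The validity of the intervals of ST follows from convexity, entrywise concentration of weighted Gram matrices, and the mean-zero equations built into the losses. The dependence of each fit on its predecessors costs one application of the Cauchy--Schwarz inequality. Bounded regressors are essential to this argument, because they make the linear predictors uniformly close to their targets on an $L_1$ ball. It would be of interest to find an equally short proof for unbounded regressors.

\vspace{.3in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.08in}

\item Angrist, J.D., Imbens, G.W. and Rubin, D.B. (1996) Identification of causal effects using instrumental variables, {\em Journal of the American Statistical Association}, 91, 444--455.

\item Bellec, P.C., Lecu\'e, G. and Tsybakov, A.B. (2018) Slope meets Lasso: Improved oracle bounds and optimality, {\em Annals of Statistics}, 46, 3603--3642.

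\item B\"uhlmann, P. and van de Geer, S. (2011) {\em Statistics for High-Dimensional Data}, Springer.

\item Ghosh, S. and Tan, Z. (2020) Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data, arXiv:2009.12033.

\item Kim, J.K. and Haziza, D. (2014) Doubly robust inference with missing data in survey sampling, {\em Statistica Sinica}, 24, 375--394.

\item Loh, P.-L. and Wainwright, M.J. (2015) Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima, {\em Journal of Machine Learning Research}, 16, 559--616.

\item Negahban, S.N., Ravikumar, P., Wainwright, M.J. and Yu, B. (2012) A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, {\em Statistical Science}, 27, 538--557.

\item Smucler, E., Rotnitzky, A. and Robins, J.M. (2019) A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts, arXiv:1904.03737.

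\item Sun, B. and Tan, Z. (2020) High-dimensional model-assisted inference for local average treatment effects with instrumental variables, arXiv:2009.09286. Published in {\em Journal of Business and Economic Statistics}, doi:10.1080/07350015.2021.1970575. Our references are to the preprint of September 2020.

\item Tan, Z. (2006) Regression and weighting methods for causal inference using instrumental variables, {\em Journal of the American Statistical Association}, 101, 1607--1618.

\item Tan, Z. (2020a) Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data, {\em Biometrika}, 107, 137--158.

\item Tan, Z. (2020b) Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data, {\em Annals of Statistics}, 48, 811--837.

\item van de Geer, S. (2008) High-dimensional generalized linear models and the lasso, {\em Annals of Statistics}, 36, 614--645.

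\item Vermeulen, K. and Vansteelandt, S. (2015) Bias-reduced doubly robust estimation, {\em Journal of the American Statistical Association}, 110, 1024--1036.

\item Vershynin, R. (2018) {\em High-Dimensional Probability}, Cambridge University Press.

\item Xu, W. and Tan, Z. (2022) High-dimensional model-assisted inference for treatment effects with multi-valued treatments, arXiv:2201.09192.

\item Zhang, Y., Ji, W. and Bradic, J. (2021) Dynamic treatment effects: High-dimensional inference under model misspecification, arXiv:2111.06818.

\end{description}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Roman{section}}

\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Technical details}

Assumption~\ref{ass:reg} is in force throughout. The value of $C$ may change from line to line, but never depends on $\varrho$.

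\subsection{Preliminary and probability lemmas}

For $t=(t_0,t_1,t_2)$, let $M_l(t)$ and $\varphi_l(t)$ be the values of $M_l$ and $\varphi_l$ when the $k$th linear predictor equals $\bar\beta_k^\T x_k+t_k$ for each $k$. Write $\partial_k=\partial/\partial t_k$. The derivative in $t_k$ of the summand of $L_k$ is $-\rho_k(t)$, where
\[
\rho_0(t)=W\me^{-t_0}-(1-Z),\qquad \rho_l(t)=W\me^{-t_0}\{R_l-M_l(t)\},\quad l=1,2.
\]
Each $\rho_k$ depends only on $t_0,\ldots,t_k$. Since $Z/\pi=Z+W\me^{-t_0}$,
\begin{align}
\varphi_l(t)=ZR_l+(1-Z)M_l(t)+\rho_l(t). \label{eq:phi}
\end{align}
We use the two envelopes $H=W(1+\xi^2)$ and $G=H+1-Z$.

\begin{lem} \label{lem:basic}
For $t\in[-C_0,C_0]^3$, we have
\begin{gather}
-\partial_k\rho_k(t)\ge W/C,\qquad |\partial_j\rho_k(t)|\le CH, \label{eq:deriv}\\
\Big|\varphi_l(t)-\varphi_l(0)-\sum_{k\le l}\partial_k\varphi_l(0)t_k\Big|+\{\varphi_l(t)-\varphi_l(0)\}^2\le CG\sum_{k\le l}t_k^2. \label{eq:taylor}
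\end{gather}
Moreover, $E\{\rho_k(0)x_k\}=0$ and $E(H|X)\le CE(W|X)$. If the IPS model is correct, then also $E\{\rho_0(0)|X\}=0$ and $E(G|X)\le CE(W|X)$.
\end{lem}

\begin{prf}
By Assumption~\ref{ass:reg}(ii), each $\psi'$ is positive and has a Lipschitz logarithm. On $[-2C_0,2C_0]$, therefore, $\psiD$, $\psiD'$ and $\psiY'$ are bounded away from 0, and both links and their derivatives are bounded and Lipschitz. For $k=0,1,2$, the derivative $-\partial_k\rho_k$ is $W\me^{-t_0}$ times $1$, $\psiD'$ and $\psiD\psiY'$ respectively, which gives the lower bound in (\ref{eq:deriv}).

Next, $|R_l-M_l(t)|\le C+|\xi|$. Hence the gradient of $\rho_k$ and its Lipschitz constant are at most $CW(1+|\xi|)\le CH$. By (\ref{eq:phi}), the gradient of $\varphi_l$ and its Lipschitz constant are at most $C\{1-Z+W(1+|\xi|)\}$. This bound and its square are both at most $CG$, because $W\le\me^{C_0}$. Taylor's theorem gives (\ref{eq:taylor}).

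The equation $E\{\rho_k(0)x_k\}=0$ is the first-order condition for $\bar\beta_k$, and the bound on $E(H|X)$ follows from Assumption~\ref{ass:reg}(iii). Finally, $\pi^*\me^{-v}+(1-\pi^*)v$ has the unique minimizer $v=\mathrm{logit}\,\pi^*$. A correct IPS model thus has $\bar\pi=\pi^*$, so that $E(W|X)=E(1-Z|X)$. The last two claims follow.
\end{prf}

Define the error measure
\[
\Delta_k(u)=u^\T\Sigma_ku+\lambda_k\|u\|_1 .
\]
Let $\mathcal U$ consist of $W$, $H$, $G$, the three variables $\rho_k(0)$, and the five variables $\partial_k\varphi_l(0)$ with $k\le l$. Given constants $B$ and $K$, let $\Omega$ be the event that, for all $k$, all $U\in\mathcal U$ and all vectors $u$,
\begin{gather}
\max_{i,j}|(\tE-E)(Ux_{ki}x_{kj})|\le K\lambda_k, \label{eq:gram}\\
|\tE\{\rho_k(0)u^\T x_k\}|\le B\lambda_k\|u\|_1+K\lambda_k\Delta_k(u)^{1/2}. \label{eq:score}
\end{gather}
Because $x_{k0}=1$, (\ref{eq:gram}) also bounds $\|(\tE-E)(Ux_k)\|_\infty$. The last term in (\ref{eq:score}) serves only to allow bounded dimensions in Proposition~\ref{pro:main}.

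\begin{lem} \label{lem:prob}
There is a constant $B_0$, depending only on $C_0$ and the links, with the following property. If $\lambda_k=\lambda_k(\epsilon)\le1$ for all $k$, then with probability at least $1-9\epsilon$, (\ref{eq:gram}) holds with $K=B_0$, and (\ref{eq:score}) holds with $B=B_0$ and without its last term.
\end{lem}

\begin{prf}
Bernstein's inequality (Vershynin 2018, Corollary~2.8.3, after centering) states that if $E\exp(|T|/a)\le2$, then
\[
P\{|(\tE-E)T|>y\}\le2\exp\{-c_1n\min(y^2/a^2,\,y/a)\}
\]
for an absolute constant $c_1>0$. Each $T=Ux_{ki}x_{kj}$ satisfies $|T|\le C(1+Z\xi^2)$, so Assumption~\ref{ass:reg}(iii) provides a common constant $a$. For $y=B_0\lambda_k$ with $B_0=a\max(1,2/c_1)$, the bound is at most $2\epsilon^2/(1+d_k)^2$. A union bound over $i,j,k,U$ shows that (\ref{eq:gram}) fails with probability at most $\min(1,66\epsilon^2)\le9\epsilon$. Taking $U=\rho_k(0)$ gives (\ref{eq:score}), since $E\{\rho_k(0)x_k\}=0$.
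\end{prf}

From here on, $C$ may also depend on $B$ and $K$. The key observation is that on $\Omega$, for $\|u\|_1\le1$,
\[
|(\tE-E)\{U(u^\T x_k)^2\}|\le K\lambda_k\|u\|_1^2\le K\lambda_k\|u\|_1 .
\]
Take $U=W$ and $U=H$, and use Lemma~\ref{lem:basic}. For such $u$, we obtain
\begin{align}
\Delta_k(u)&\le\tE\{W(u^\T x_k)^2\}+(K+1)\lambda_k\|u\|_1, \label{eq:lower}\\
\tE\{H(u^\T x_k)^2\}&\le C\Delta_k(u). \label{eq:upper}
\end{align}
If the IPS model is correct, then (\ref{eq:upper}) also holds with $G$ in place of $H$.

\subsection{Proof of Theorem~\ref{thm:rates}} \label{sec:prf-rates}

This section and the next are deterministic, and are valid for any positive $\lambda_k$. We assume that
\begin{align}
\Omega\text{ occurs},\qquad A_k>B(\mu+1)/(\mu-1),\qquad r_k^2/\lambda_k\le\varrho\qquad(k=0,1,2), \label{eq:standing}
\end{align}
for a sufficiently small $\varrho\le1$. Since $\lambda_k\le r_k$, the last condition forces $\lambda_k\le1$. Lemma~\ref{lem:prob} with $B=K=B_0$ therefore supplies the probability stated in Theorems~\ref{thm:rates} and~\ref{thm:aipw}.

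We show by induction on $k$ that $\hat\beta_k$ exists and that
\begin{align}
\|b_k\|_1\le1,\qquad \Delta_k(b_k)\le Cr_k^2 . \label{eq:claim}
\end{align}
This implies (\ref{eq:rates}), by (\ref{eq:upper}) and $W\le H$.

Suppose that (\ref{eq:claim}) holds for all $j<k$, which is no restriction when $k=0$. Put $\hat t_j=b_j^\T x_j$ and $\hat\rho(y)=\rho_k(\hat t_0,\ldots,\hat t_{k-1},y)$. Let $F(u)$ be the $k$th penalized objective at $\bar\beta_k+u$ minus its value at $\bar\beta_k$. Take $\|u\|_1\le1$ and write $v=u^\T x_k$. Then $v$ and the $\hat t_j$ lie in $[-C_0,C_0]$. The change in the loss is $-\tE\int_0^v\hat\rho(y)\,\dif y$. By (\ref{eq:deriv}) and the triangle inequality for the penalty,
\begin{align}
F(u)\ge C^{-1}\tE(Wv^2)-\tE\{\hat\rho(0)v\}+A_k\lambda_k(\|u\|_1-2\|u_{S_k}\|_1). \label{eq:F}
\end{align}

For the second term, (\ref{eq:deriv}) gives $|\hat\rho(0)-\rho_k(0)|\le CH\sum_{j<k}|\hat t_j|$. By the Cauchy--Schwarz inequality and (\ref{eq:upper}), $\tE(H|\hat t_jv|)\le C\Delta_j(b_j)^{1/2}\Delta_k(u)^{1/2}$. Together with (\ref{eq:score}) and the induction hypothesis, this yields
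\[
\tE\{\hat\rho(0)v\}\le B\lambda_k\|u\|_1+Cr_k\Delta_k(u)^{1/2}.
\]
For the third term, every vector $u$ satisfies
\[
\|u_{S_k}\|_1\le\|u\|_1/(1+\mu)+\nu^{-1}s_k^{1/2}\Delta_k(u)^{1/2}.
\]
Indeed, the second summand suffices on the cone in Assumption~\ref{ass:reg}(iv), and the first suffices off it. Substituting these bounds into (\ref{eq:F}), and using $s_k^{1/2}\lambda_k\le r_k$ and then (\ref{eq:lower}), we find
\begin{align*}
F(u)&\ge C^{-1}\tE(Wv^2)+\Big(A_k\frac{\mu-1}{\mu+1}-B\Big)\lambda_k\|u\|_1-Cr_k\Delta_k(u)^{1/2}\\
&\ge C^{-1}\Delta_k(u)-Cr_k\Delta_k(u)^{1/2}.
\end{align*}

Thus every $u$ in the unit ball with $F(u)\le0$ has $\Delta_k(u)\le Cr_k^2$. In particular, it has $\|u\|_1\le C\varrho<1$ when $\varrho$ is small. The closed convex set $\{F\le0\}$ contains 0 and misses the unit sphere, so it lies inside the unit ball and is compact. Hence $F$ attains its minimum, and every minimizer satisfies (\ref{eq:claim}). \hfill$\Box$

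\subsection{Proof of Theorem~\ref{thm:aipw}} \label{sec:prf-aipw}

We have $\hat\varphi_l=\varphi_l(\hat t)$ and $\bar\varphi_l=\varphi_l(0)$, where $\hat t_k=b_k^\T x_k\in[-C_0,C_0]$. Averaging (\ref{eq:taylor}) over the sample shows that $\tE\{(\hat\varphi_l-\bar\varphi_l)^2\}\le C\sum_{k\le l}\tE(G\hat t_k^2)$. By (\ref{eq:upper}) and (\ref{eq:claim}),
\[
\tE(G\hat t_k^2)\le C\Delta_k(b_k)+C_0^2\|b_k\|_1^2\le C(r_k^2/\lambda_k)^2,
\]
which proves (\ref{eq:crude}).

Now let the IPS model be correct. By (\ref{eq:phi}),
\[
\partial_0\varphi_l(0)=-\rho_l(0),\qquad \partial_k\varphi_l(0)=-\rho_0(0)\,\partial_kM_l(0)\quad(1\le k\le l).
\]
Lemma~\ref{lem:basic} then gives $E\{\partial_k\varphi_l(0)x_k\}=0$. For $k=0$ this holds because $x_0$ is a subvector of $x_l$, and for $k\ge1$ because $\partial_kM_l(0)x_k$ is a function of $X$. By (\ref{eq:gram}), $|\tE\{\partial_k\varphi_l(0)\hat t_k\}|\le K\lambda_k\|b_k\|_1$. Averaging (\ref{eq:taylor}) again and using (\ref{eq:upper}) with $G$, we bound the left side of (\ref{eq:aipw}) by
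\[
\sum_{k\le l}\big\{K\lambda_k\|b_k\|_1+C\tE(G\hat t_k^2)\big\}\le C\sum_{k\le l}\Delta_k(b_k)\le Cr_l^2,
\]
as required. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pro:main}}

Here $\lambda_k=\{\log(\me d_k)/n\}^{1/2}$, and so $r_k^2/\lambda_k\le n^{1/2}r_2^2\to0$. Set $B=\sqrt2B_0$ and take $A_k>B(\mu+1)/(\mu-1)$. Fix $\epsilon\in(0,1)$. We first check that $P(\Omega)\ge1-12\epsilon$ for large $n$, with a constant $K$ that depends on $\epsilon$.

Since $\lambda_k(\epsilon)\le\{1+\log(1/\epsilon)\}^{1/2}\lambda_k\to0$, Lemma~\ref{lem:prob} gives (\ref{eq:gram}) for such a $K$. It also gives (\ref{eq:score}) for each $k$ with $d_k\ge1/\epsilon$, because then $\lambda_k(\epsilon)\le\sqrt2\lambda_k$. If $d_k<1/\epsilon$, let $\zeta=\tE\{\rho_k(0)x_k\}$ and $\Gamma=\var\{\rho_k(0)x_k\}$, with pseudoinverse $\Gamma^+$. Then $\zeta$ lies in the range of $\Gamma$ almost surely, and $E(\zeta^\T\Gamma^+\zeta)\le(1+d_k)/n$. Also $u^\T\Gamma u\le Cu^\T\Sigma_ku$, by $\rho_k(0)^2\le CG$ and Lemma~\ref{lem:basic}. By Markov's inequality, with probability at least $1-\epsilon$,
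\[
(u^\T\zeta)^2\le(\zeta^\T\Gamma^+\zeta)(u^\T\Gamma u)\le\frac{2}{n\epsilon^2}\,u^\T\Gamma u\le K^2\lambda_k^2\Delta_k(u)\quad\text{for all }u,
\]
after enlarging $K$. This is (\ref{eq:score}), and the check is complete.

Thus (\ref{eq:standing}), and hence (\ref{eq:aipw}), holds with probability at least $1-12\epsilon$ for large $n$. The same is true in the group $\{Z=0\}$. Because $\epsilon$ is arbitrary and $r_2^2=o(n^{-1/2})$,
\begin{align}
\tE(\hat\tau_l-\bar\tau_l)=o_p(n^{-1/2}),\qquad \|\hat\tau_l-\bar\tau_l\|_n=o_p(1),\qquad l=1,2, \label{eq:tau}
\end{align}
where $\|T\|_n^2=\tE(T^2)$.

Since $\bar\pi=\pi^*$, we have $E(\bar\varphi_l)=E(ZR_l/\pi^*)$. This equals $E\{D(1)\}$ for $l=1$ and $E\{D(1)Y(1)\}$ for $l=2$, and similarly in the other group. By (\ref{eq:ident}), $E(\bar\tau_1)=\delta$, and $T=\bar\tau_2-\theta_1\bar\tau_1$ has mean 0. The bound $|\bar\varphi_l|\le C(1+Z|\xi|)$ and its counterpart for $\bar\varphi_l^\circ$ show that the $\bar\tau_l$ have uniformly bounded fourth moments. Consequently $\theta_1$ and $E(T^4)$ are bounded, $\tE(\bar\tau_1)=\delta+o_p(1)$, and $\tE(\bar\tau_2)=O_p(1)$. Now (\ref{eq:tau}) gives (\ref{eq:expansion}), that is,
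\[
n^{1/2}(\hat\theta_1-\theta_1)=n^{1/2}\tE(T)/\{\delta+o_p(1)\}+o_p(1).
\]
Lyapunov's central limit theorem gives (i). Next,
\[
\|\hat\tau_2-\hat\theta_1\hat\tau_1-T\|_n\le\|\hat\tau_2-\bar\tau_2\|_n+|\hat\theta_1|\,\|\hat\tau_1-\bar\tau_1\|_n+|\hat\theta_1-\theta_1|\,\|\bar\tau_1\|_n=o_p(1).
\]
By Chebyshev's inequality, $\|T\|_n^2=E(T^2)+o_p(1)$. Together with $\tE(\hat\tau_1)=\delta+o_p(1)$, these facts give (ii). Slutsky's theorem then gives (iii). \hfill$\Box$

\section{An example for Remark~\ref{rem:sparsity}} \label{sec:example}

This example is not used in the proofs. Fix small $a,\epsilon>0$, and take $\lambda_k=\lambda_k(\epsilon)$ and constants $A_k\ge1$. Let $Z$, $X_1$ and $X_2$ be independent, with $Z$ Bernoulli$(1/2)$, $X_1$ uniform on $\{-1,1\}$, and $X_2$ Bernoulli$(1/n)$. Let $\psiD$ be logistic and $\psiY=\exp$. Set $Y\equiv1$, $D(0)=0$, and $P(D=1|Z=1,X)=\psiD(aX_1)$. Take
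\[
x_0=1,\qquad x_1=(1,X_1,0,\ldots,0)^\T\ \text{ with }d_1=\lceil\me^{a^2n}\rceil,\qquad x_2=(1,\,n^{-1/4}X_1+X_2)^\T .
\]
Then $\bar\beta_0=0$, $\bar\beta_1=(0,a,0,\ldots,0)^\T$ and $\bar\beta_2=0$ are targets. For large $n$, Assumption~\ref{ass:reg} holds in the group $\{Z=1\}$ with constants free of $a$, and $\sum_ks_k\lambda_k\to2a$.

The first fit gives $\hat\beta_0\to0$ in probability. In the second fit, the score for the slope at the intercept-only solution tends to $\tanh(a/2)/4$, which is smaller than $\lim A_1\lambda_1$. Hence, with probability tending to 1, $\hat M_1$ does not depend on $X$, and it tends to $1/2$.

With limiting probability $\me^{-1/2}(1-\me^{-1/2})$, the value $X_2=1$ occurs in the group $\{Z=0\}$ but not in the group $\{Z=1\}$. On this event, the third fit is a Poisson regression of $D$ on $(1,X_1)$ within $\{Z=1\}$, with slope $n^{-1/4}\hat\beta_{21}$ and penalty level $A_2\lambda_2n^{1/4}\to0$. Its intercept therefore converges, and its slope tends to $\frac12\log\{\psiD(a)/\psiD(-a)\}=a/2$. The values of $\hat\varphi_2$ are then bounded in $\{Z=1\}$ and positive in $\{Z=0\}$, and a unit with $X_2=1$ has $\hat\varphi_2\ge\exp(an^{1/4}/3)$. So $\tE(\hat\varphi_2-\bar\varphi_2)$ diverges on an event with limiting probability above $0.2$, although $\sum_ks_k\lambda_k$ is as small as desired.

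\end{document}
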